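\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\On}{\mathcal O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Spectral Network Cross-Validation Is Consistent If and Only If There Are at Least Two Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network cross-validation (NCV) chooses the number $K$ of communities by running spectral clustering on some rows of the adjacency matrix and validating on the remaining block. It is known not to underestimate $K$, and whether it overestimates has been open. We answer this for the algorithm as originally proposed. For every $K\ge2$ and any fixed number of folds, NCV is consistent, down to polylogarithmic average degree. The reason is that the superfluous singular vectors have Gaussian entries, which forces $k$-means with too many clusters to merge positive fractions of different communities. For $K=1$ and a fixed edge probability, NCV is inconsistent. We find the exact limit law of the difference of the validation losses, through a central limit theorem for the cut defined by a noise singular vector. The limiting probability of preferring two communities to one is positive, and is exponentially small in the number of folds.
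\end{abstract}

\section{Introduction}

The stochastic block model (Holland et al., 1983) is the standard model for networks with communities, and most methods for fitting it take the number $K$ of communities as an input. Chen and Lei (2018) proposed to choose $K$ by network cross-validation (NCV). The pairs inside a random set of nodes are held out, each candidate model is fitted by spectral clustering of the remaining rectangular matrix, and the candidate with the smallest validation loss is selected. They proved that the probability of under-selection vanishes; with spectral clustering their result needs average degree of larger order than $\sqrt n$. Against over-selection they offered a heuristic argument and very favorable simulations.

Later versions of network cross-validation have the same one-sided guarantee. These include edge sampling (Li et al., 2020), subsampling (Chakrabarty et al., 2025) and data fission (Wang and Wang, 2026). Yang et al.\ (2025) obtain full consistency by adding a penalty. Consistent estimators of $K$ of other kinds are also available (Lei, 2016; Wang and Bickel, 2017; Jin et al., 2023). For NCV itself the classical theory suggests a negative answer, since $V$-fold cross-validation over-selects with positive limiting probability in linear regression (Shao, 1993; Zhang, 1993).

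The obstacle, as Chen and Lei point out, is to describe what spectral clustering does when it is asked for too many clusters. It then uses singular vectors that carry no signal and are not separated from the rest of the spectrum. Jin et al.\ (2023) treat the opposite case of too few clusters. Yang et al.\ (2021) observed in simulations that the extra coordinates look Gaussian, with variances that depend on the community. Gaussian behavior of eigenvectors is known for Wigner matrices (Knowles and Yin, 2013; Bourgade and Yau, 2017) and random regular graphs (Backhausz and Szegedy, 2019). The fitting matrix of NCV is not covered by these results, because it is rectangular, partly symmetric, and has a variance profile.

In this paper we determine the behavior of NCV with no penalty and no change to its fitting step. The answer depends on $K$.

For $K\ge2$, NCV is consistent (Section~\ref{sec:sbm}). We find the limit of the over-specified spectral embedding, and show that its optimal $k$-means partition never refines the true communities. A model with too many clusters therefore has a bias of the same order as a model with too few.

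For $K=1$ there is nothing to merge, and NCV is inconsistent (Section~\ref{sec:one}). The fitted labels are chosen from $2^n$ possibilities, and one might expect so much overfitting to be detected on the testing block. We show instead that the two validation losses differ by a quantity of order one, and we compute its limit law. The formula also explains why the failure is rarely seen.

Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Network cross-validation with several communities}\label{sec:sbm}

Let $A$ be a symmetric $n\times n$ adjacency matrix with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=B_{g_ig_j}$, where $g\in\{1,\dots,K\}^n$.

\subsection{The procedure}

Fix $V\ge2$, let $n$ be a multiple of $V$, and divide the nodes at random into $V$ folds of equal size. When one fold is under discussion, $\N_2$ is its set of nodes and $\N_1$ is the complement. Put $a=1-1/V$ and $b=1/V$, and let $\Pi$ be the coordinate projection on $\N_1$. For a candidate $\tilde K$, each fold is treated as follows.
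\begin{enumerate}
\item Let $\hat Y$ be the $n\times\tilde K$ matrix of leading right singular vectors of $\Pi A$. Let $\hat g$ minimize the $k$-means objective on its rows, with $\tilde K$ clusters.
\item For $k\ne k'$, let $\hat B_{kk'}$ be the average of $A_{ij}$ over $i\in\N_1$ with $\hat g_i=k$ and all $j$ with $\hat g_j=k'$. Let $\hat B_{kk}$ be the average over unordered pairs in cluster $k$ that are not contained in $\N_2$. Empty averages are set to zero.
\item Compute $\sum_{i\ne j\in\N_2}(A_{ij}-\hat B_{\hat g_i\hat g_j})^2$.
\end{enumerate}
Let $\hat L(\tilde K)$ be the sum of these losses over the folds, and let $\hat K$ minimize $\hat L$ over a fixed finite set $\mathcal K$. This is Algorithm~1 of Chen and Lei (2018), with their estimator of $B$ and the squared error loss.

\subsection{Theoretical properties}

We make two assumptions.
\begin{enumerate}
\item[(A1)] $K$ is fixed, and the proportion of nodes in community $k$ tends to $\pi_k>0$.
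\item[(A2)] $B=\rho_nB_0$, where $B_0$ is a fixed nonsingular symmetric matrix with positive entries. Moreover $\rho_n\to\rho_\infty\ge0$ with $\rho_\infty\max B_0<1$, and $n\rho_n\ge(\log n)^{C_0}$.
\end{enumerate}
Here $C_0$ is an absolute constant. The proof allows $C_0=130$, and we have not tried to reduce it. Let $\N_{j,k}$ be the set of nodes of $\N_j$ in true community $k$. We call these sets \emph{cells}.

\begin{theorem}[The over-specified embedding]\label{thm:embed}
Assume (A1)--(A2) and let $\tilde K=K+d$ with $d\ge1$ fixed. There are constants $\omega_1,\dots,\omega_K>0$ and random orthogonal matrices $Q$ with the following property. For every cell $\N_{j,k}$, the empirical distribution of the corresponding rows of $\sqrt n\,\hat YQ$ converges in probability, in the Wasserstein distance $\mathcal W_2$, to
\[
\mu_k=\delta_{e_k/\sqrt{\pi_k}}\otimes N(0,\omega_kI_d)\qquad\text{on }\R^K\times\R^d .
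\]
\end{theorem}

\begin{theorem}[Too many clusters cause merging]\label{thm:merge}
Assume (A1)--(A2) and $\tilde K>K\ge2$. There is $c>0$ such that, with probability tending to one, some estimated cluster contains at least $cn$ testing nodes from each of two different communities.
\end{theorem}

The first main result follows from these two.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2), $K\ge2$ and $K\in\mathcal K$. There is $c>0$ such that, with probability tending to one,
\[
\hat L(\tilde K)-\hat L(K)\ge c(n\rho_n)^2\qquad\text{for all }\tilde K\in\mathcal K\setminus\{K\}.
\]
In particular $P(\hat K=K)\to1$.
\end{theorem}

Theorems~\ref{thm:merge} and~\ref{thm:main} remain true if $k$-means is solved only within a factor $1+\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $n$.

\begin{remark}
In their Remark~1, Chen and Lei distinguish two cases: an over-fitted partition either mixes true communities, which gives a large loss, or only splits them. Theorem~\ref{thm:merge} says that the first case always occurs when $K\ge2$. For example, take two symmetric communities and $\tilde K=3$. The natural partition splits one community, with centers $\pm\sqrt{2/\pi}$ in the third coordinate. But every node of the other community whose third coordinate exceeds $2.91$ in absolute value is closer to one of these centers than to its own. The merged fraction is small, but it does not vanish.
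\end{remark}

\section{Networks with a single community}\label{sec:one}

In this section $K=1$, and the edge probability $p\in(0,1)$ is fixed.

\subsection{The limiting variables}

In each fold, code the labels fitted with $\tilde K=2$ by a vector $F\in\{-1,1\}^n$. For the vectors $x=\one$ and $x=F$, write $x_1=\Pi x$ and $x_2=x-x_1$. Put
\[
\ip{x,y}=\frac{x^Ty}{n},\qquad D_n(x,y)=\frac{1}{n\sqrt{p(1-p)}}\sum_{i\ne j}x_iy_j(A_{ij}-p).
\]
We need $D_n(x,y)$ for $x,y$ in the set $\{\one_1,\one_2,F_1,F_2\}$ of one fold, jointly over the folds. If the labels were independent coin tosses, the limit would be the centered Gaussian family $D^0$ with
\begin{equation}\label{eq:cov}
\operatorname{Cov}\{D^0(x,y),D^0(x',y')\}=\ip{x,x'}\ip{y,y'}+\ip{x,y'}\ip{y,x'}.
\end{equation}
The inner products here take their limiting values: $F_1$ and $F_2$ have squared norms $a$ and $b$, and each is orthogonal to all the other vectors of all folds.

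The actual labels add one variable per fold. Put $r=\sqrt a$ and $\nu=\sqrt{p/(1-p)}$. Let $U$ be normal with
\begin{equation}\label{eq:U}
\begin{aligned}
\E U&=-\frac{2\nu}{\pi(1+a)}\Big\{\frac{(1+r)^2}{(1-r)^2}-a\Big\},\\
\operatorname{Var}U&=\frac{4}{\pi^2(1+a)}\Big\{\frac{2(1+r)}{(1-r)^3}-a\Big\}+\frac2\pi\Big(1-\frac2\pi\Big)(1+2r).
\end{aligned}
\end{equation}
Take independent copies of $U$ for the folds, independent of $D^0$. Let $D$ be the symmetric bilinear family that agrees with $D^0$, except that in each fold
\begin{equation}\label{eq:D}
D(F_1,F_1)=D^0(F_1,F_1)+2aU,\qquad D(F_1,F_2)=D^0(F_1,F_2)+bU .
\end{equation}
For $k=\pm1$ let $I^k_j=(\one_j+kF_j)/2$, and define
\[
e_0=\frac{D(\one_1,\one_1+2\cdot\one_2)}{1-b^2},\quad
e_{kk}=\frac{4D(I_1^k,I_1^k+2I_2^k)}{1-b^2},\quad
e_{k,-k}=\frac{4D(I_1^k,I_1^{-k}+I_2^{-k})}{a},
\]
\begin{equation}\label{eq:Delta}
\Delta=\sum_{\text{folds}}\Big[\sum_{k,k'}\Big\{\frac{b^2}4e_{kk'}^2-2e_{kk'}D(I_2^k,I_2^{k'})\Big\}-b^2e_0^2+2e_0D(\one_2,\one_2)\Big].
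\end{equation}

\subsection{The probability of over-selection}

\begin{theorem}\label{thm:one}
Let $K=1$, and fix $p\in(0,1)$ and $V\ge2$.
\begin{enumerate}
\item[(a)] The family $D_n$ converges in distribution to $D$, and $\{\hat L(2)-\hat L(1)\}/\{p(1-p)\}$ converges in distribution to $\Delta$.
\item[(b)] $P\{\hat L(2)<\hat L(1)\}\to P(\Delta<0)$, and this limit is strictly positive.
\item[(c)] $P(\Delta<0)\le Ce^{-cV}$, with absolute constants $C,c>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume (A1), let $B$ be fixed and nonsingular with entries in $(0,1)$, and let $\mathcal K=\{1,\dots,K_{\max}\}$ with $K_{\max}>K$. For every fixed $V\ge2$, we have $P(\hat K=K)\to1$ if and only if $K\ge2$.
\end{corollary}

\begin{remark}
A right singular vector does not change when the noise changes sign. So its sign pattern is, to leading order, neither a dense cut nor a sparse one. What remains is the overlap of the left and right singular vectors, which turns out to be of order $n^{-1/2}$. This is the scale at which it competes with the testing noise, and it is the main source of $U$.
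\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{Scope of the results}
Theorem~\ref{thm:main} leaves out average degrees between $\log n$ and $(\log n)^{C_0}$. Its mechanism relies on singular vectors of unit length, as in the original algorithm, and its constant $c$ can be very small. Theorem~\ref{thm:one} is proved only for fixed $p$. When $\mathcal K$ contains further candidates besides $1$ and $2$, it gives a lower bound on the limiting error probability. We do not treat degree corrected models or the likelihood loss.

\paragraph{The number of folds}
In linear regression, more folds do not remove over-selection. For NCV they suppress the error in Theorem~\ref{thm:one}, because $\operatorname{Var}U$ grows like $V^3$ and a large spurious fit is easy to reject. Already for $V=3$ we have $\operatorname{Var}U\approx143$. The standard deviation of $D(F_1,F_1)$ is then about $17$ times its value for random labels. This is consistent with the absence of errors at $K=1$ in the simulations of Chen and Lei.

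\appendix
\section{Proofs}

We condition on the split. By concentration of the hypergeometric distribution, we may assume that $|\N_{1,k}|/n\to a\pi_k$ and $|\N_{2,k}|/n\to b\pi_k$. Constants $c,C$ may change between lines. For a symmetric $n\times n$ matrix $X$, put
\[
H(X)=\begin{pmatrix}0&\Pi X\\X\Pi&0\end{pmatrix}\quad\text{on }\R^{\N_1}\oplus\R^n .
\]
Node $i$ has a column coordinate $i^v$ and, if $i\in\N_1$, a row coordinate $i^u$. General coordinates are denoted by $\alpha,\beta$. Vectors in $\R^{\N_1}$ are extended by zero to $\R^n$.

In Sections~\ref{app:main} and~\ref{app:embed} we put $q=\sqrt{n\rho_n}$, $M=A/q$ and $W=M-\E M$. Let $\bar P$ have entries $B_{g_ig_j}/q$, including on the diagonal. Then $\|M-W-\bar P\|=o(1)$, and the $K$ nonzero singular values of $\Pi\bar P$ are at least $cq$. By Theorem~5.2 of Lei and Rinaldo (2015), $\|W\|\le C_W$ with probability tending to one, for a constant $C_W$. We work on this event.

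\subsection{Proof of Theorems~\ref{thm:merge} and~\ref{thm:main}}\label{app:main}

Let $X$ have law $\sum_k\pi_k\mu_k$. A \emph{labeling} is a random variable $\ell\in\{1,\dots,\tilde K\}$ defined jointly with $X$. Its cost is $\E|X-\E(X\mid\ell)|^2$. It is \emph{pure} if no label has positive probability in two communities.

\begin{lemma}\label{lem:pure}
If $K\ge2$ and $d\ge1$, no labeling of minimal cost is pure.
\end{lemma}

\begin{proof}
An optimal labeling assigns $X$ to a nearest center almost surely. It has $\tilde K$ distinct centers, because adding a center strictly reduces the cost for a law with infinite support.

Suppose that it is pure, and put $x_k=e_k/\sqrt{\pi_k}$. The centers used by community $k$ have the form $(x_k,c)$, with $c$ in a finite set $C_k\subset\R^d$, and $\sum_k|C_k|=K+d$. The Gaussian law has full support, so
\[
\operatorname{dist}(z,C_k)^2\le\operatorname{dist}(z,C_l)^2+|x_k-x_l|^2\qquad\text{for all }z\in\R^d\text{ and all }k,l .
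\]
Take $z=t\theta$ and let $t\to\infty$. This gives $\max_{c\in C_k}\theta^Tc\ge\max_{c\in C_l}\theta^Tc$ for every $\theta$. Hence all the sets $C_k$ have the same convex hull.

If $d=1$, some $C_k$ is a single point, so the common hull is a point. If $d\ge2$, apply any rotation to the Gaussian coordinates of community $1$ alone, keeping the labels. By isotropy this gives another pure optimal labeling, in which $C_1$ is rotated and $C_2$ is not. The common hull is therefore a rotation invariant polytope, and again a point. In both cases $\sum_k|C_k|=K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Suppose that no $c,\varepsilon_0>0$ work. By Theorem~\ref{thm:embed} we can then find a deterministic sequence of embeddings and labels with three properties. The empirical laws on the cells converge to the $\mu_k$ in $\mathcal W_2$. The labels are optimal within a factor $1+o(1)$. Each label has only $o(n)$ testing nodes outside one community.

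The minimal cost is continuous in $\mathcal W_2$. So its values on $\N_1$, on $\N_2$ and on all nodes tend to the minimal cost $Q_*$ for $X$. The cost of our labels on all nodes is at least $a$ times their cost on $\N_1$ plus $b$ times their cost on $\N_2$, each computed with its own centers. Hence their cost on $\N_2$ tends to $Q_*$. A subsequential limit of the joint empirical law of rows and labels on $\N_2$ is then a pure optimal labeling. This contradicts Lemma~\ref{lem:pure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a fold and a candidate, and put $e^2=\sum_{i\ne j\in\N_2}(\hat B_{\hat g_i\hat g_j}-P_{ij})^2$. The errors are constant on the blocks of the common refinement of $g$ and $\hat g$. Extend them to the diagonal as a block constant matrix, using zero for classes with one node. This matrix has rank at most $K\tilde K$ and squared Frobenius norm at most $2e^2$. The loss of the fold therefore equals
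\begin{equation}\label{eq:loss}
\sum_{i\ne j\in\N_2}(A_{ij}-P_{ij})^2+e^2+O(qe).
\end{equation}

Let $\tilde K\ne K$. Some cluster contains $cn$ testing nodes from each of two communities. This follows from Theorem~\ref{thm:merge} if $\tilde K>K$, and from the pigeonhole principle if $\tilde K<K$. These nodes have the same fitted probabilities. Their true probabilities differ by at least $c\rho_n$ on a whole cell of $\N_2$, since $B_0$ has distinct rows. So $e\ge cn\rho_n$.

Let $\tilde K=K$. Wedin's theorem and Lemma~5.3 of Lei and Rinaldo (2015) show that $o(n)$ nodes are misclassified. The centered entries of $A$ sum to at most $C_Wqn=o(n^2\rho_n)$ in absolute value over any rectangle. Thus $\hat B-B=o(\rho_n)$ after relabeling, and $e=o(n\rho_n)$.

Since $q=o(n\rho_n)$, summing \eqref{eq:loss} over the folds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}}\label{app:embed}

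We show that the noise singular vectors are delocalized near-maximizers of a bilinear form, and that all such near-maximizers have Gaussian entries.

\subsubsection{Preliminary results}

Divide the coordinates into $3K$ \emph{types}: the row coordinates of each $\N_{1,k}$, and the column coordinates of each cell. Put $s_{kl}=B_{0,kl}(1-\rho_\infty B_{0,kl})>0$. Let $t,t'$ be types in communities $k,l$. If one is a row type and the other a column type, let $S_{tt'}$ be $s_{kl}$ times the limit of $|t'|/n$. Otherwise let $S_{tt'}=0$. For a probability vector $w$ on the types, define
\begin{equation}\label{eq:Lambda}
\Lambda(w)=\inf_{\gamma>0}\sum_tw_t\{\gamma_t^{-1}+(S\gamma)_t\}=2\sum_t\sqrt{w_t(S^Tw)_t},\qquad\sigma_*=\max_w\Lambda(w).
\end{equation}

\begin{lemma}\label{lem:profile}
The maximizer $w^*$ is unique and positive. On the column types of $\N_{1,k}$ and $\N_{2,k}$ it equals $a\pi_k\omega_k/2$ and $b\pi_k\omega_k/2$, for some $\omega_k>0$.
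\end{lemma}

\begin{proof}
Each summand of $\Lambda$ is concave and nonnegative. If $w_t=0<(S^Tw)_t$, mixing in a fraction $\varepsilon$ of the uniform vector gains $c\sqrt\varepsilon$ and loses $O(\varepsilon)$. Since $S$ is irreducible, every maximizer is therefore positive. For two maximizers, equality in the concavity of each summand shows that the ratios $w_t/(S^Tw)_t$ agree. The two are then positive fixed vectors of the same irreducible nonnegative matrix, so they coincide. Finally, let $x,y$ be the two column masses of community $k$. For fixed $x+y$, the function $\Lambda$ increases with $\sqrt{ax}+\sqrt{by}$, which is largest when $x/y=a/b$.
\end{proof}

\begin{lemma}[Delocalization]\label{lem:deloc}
Fix $m>K$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\Pi M$. Then $\lambda_m\ge\sigma_*-o_P(1)$. With probability tending to one, the unit singular vectors for $\lambda_{K+1},\dots,\lambda_m$ have entries of size at most $C(\log n)^{10}/\sqrt n$.
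\end{lemma}

\begin{proof}
Put $\ell=\log n$, $\eta=\ell^{20}/n$ and $\delta=\ell^{-5}$. Let $z=E+\mathrm i\eta$ with $0\le E\le C_W+2$. Let $H=H(M)$ and $G=(z-H)^{-1}$. A superscript $(i)$ means that the coordinates of node $i$ have been deleted from $H$. Let $\Gamma$ be the largest modulus of an entry of $G$ or of any $G^{(i)}$. Write $G_{ij}$ for the block of $G$ at nodes $i,j$, and $h_i$ for the columns of $H$ at node $i$. Schur's formulas read
\begin{equation}\label{eq:schur}
G_{ii}^{-1}=z-h_i^TG^{(i)}h_i,\quad G_{ij}=G_{ii}(h_i^TG^{(i)})_j,\quad G^{(i)}_{jk}=G_{jk}-G_{ji}G_{ii}^{-1}G_{ik}.
\end{equation}

\emph{Step 1: consequences of $\Gamma\le\ell$.} We use Lemma~3.8 of Erd\H os et al.\ (2013). It states that, outside an event of probability $e^{-c\ell^2}$, a linear form $\sum_jc_jW_{ij}$ is at most $C\ell^2\{\max|c_j|/q+(\sum|c_j|^2/n)^{1/2}\}$. Likewise, a quadratic form is within $C\ell^4\{\max|c_{jk}|/q+(\sum|c_{jk}|^2)^{1/2}/n\}$ of its mean. We take the coefficients from $G^{(i)}$. A union bound over a fine grid covers all $i$ and $E$. The rows of $G^{(i)}$ have squared norm at most $\Gamma/\eta$, by the Ward identity. Hence both deviations are $O(\delta)$ whenever $\Gamma\le\ell$.

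Write a column of $h_i$ as $w+\bar p$, where $\bar p$ is its mean. Then $\bar p=H(\bar P)^{(i)}x$, where $x$ is the uniform probability vector on the other coordinates of the same type. Therefore
\[
G^{(i)}\bar p=-x+G^{(i)}x',\qquad |x|+|x'|\le Cn^{-1/2}.
\]
So the entries of $G^{(i)}\bar p$, and $\bar p^TG^{(i)}\bar p$, are $O(\delta)$. So is $w^TG^{(i)}\bar p$, because $|G^{(i)}w|\le C\delta\sqrt n$.

In the conditional mean of the quadratic form we may replace $G^{(i)}$ by $G$. The cost is $O(1/(n\eta))$, since their difference has rank at most two. We obtain
\begin{equation}\label{eq:mde}
G_{ii}^{-1}=z-\Sigma_i+O(\delta),
\end{equation}
where $\Sigma_i=O(\ell)$ depends only on the cell of $i$. Its diagonal entry at coordinate $\alpha$ is $\sum_\beta\operatorname{Var}(H_{\alpha\beta})G_{\beta\beta}+O(\delta)$. By \eqref{eq:mde}, each $G_{ii}$ is within $O(\ell^2\delta)$ of its average over the cell. By \eqref{eq:schur}, $G_{ij}=o(1)$ for $i\ne j$, and $G^{(i)}_{jk}=G_{jk}+o(1)$.

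\emph{Step 2: $\Gamma\le\ell$ implies $\Gamma\le C$, if $E\ge\lambda_m+\eta$.} Write $G=G_++G_-$, where $G_+$ comes from the eigenvalues above $\lambda_m$. It has rank less than $m$, so it contributes $O(1/(n\eta))$ to cell averages. Each eigenvalue of $G_-$ has real part at least its modulus divided by $\sqrt2$. Hence $\re G_{ii}\succeq-C\ell^2\delta$, and
\[
\re G_{ii}^{-1}=G_{ii}^{-1}(\re G_{ii})(G_{ii}^{-1})^*\succeq-C\ell^4\delta .
\]
Now \eqref{eq:mde} gives $\re\Sigma_i\preceq E+o(1)$. For $i\in\N_1$, the trace of $\Sigma_i$ gives weight of order $1/n$ to all the $G_{\beta\beta}$. Thus $\tr\re G_-\le Cn$. It follows that the trace norm of $G_-$ is at most $Cn$. So the cell averages are bounded, and $\Gamma\le C$ by Step~1.

\emph{Step 3: conclusion.} At $E=C_W+2$ we have $\Gamma\le1$, because every eigenvalue of $H$ or $H^{(i)}$ has modulus at most $C_W+o(1)$ or at least $cq$. By continuity, $\Gamma\le C$ for all $E\in[\lambda_m+\eta,C_W+2]$. Let $\psi$ be a unit eigenvector of $H$ for $\lambda_l$, where $K<l\le m$. Taking $E=\lambda_l+\eta$ gives $\psi_\alpha^2\le2\eta|\operatorname{Im}G_{\alpha\alpha}|\le C\eta$.

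Finally take $E=\lambda_m+\varepsilon$, with $\varepsilon\in(0,1)$ fixed. Then $G_{ii}=X+o(1)$, where $X\succeq0$ is the cell average of the diagonal blocks of $\re G_-$. By \eqref{eq:mde}, $X$ has a bounded inverse. Let $\gamma_t$ be the diagonal entries of these matrices $X$. Since $(X^{-1})_{tt}\ge1/X_{tt}$, \eqref{eq:mde} gives $E\ge\gamma_t^{-1}+(S\gamma)_t-o(1)$ for every $t$. By \eqref{eq:Lambda}, $E\ge\sigma_*-o(1)$.
\end{proof}

A \emph{frame} is a pair $(X,Y)$ of matrices with $d$ orthonormal columns, in $\R^{\N_1}$ and $\R^n$ respectively. Call it \emph{$\varepsilon$-typical} if, on every cell $\N_{j,k}$, the empirical law of the rows of $\sqrt nY$ is within $\varepsilon$ of $N(0,\omega_kI_d)$ in $\mathcal W_2$.

Let $\tilde W$ be a symmetric Gaussian matrix with the same off-diagonal variances as $W$. On the diagonal, give it twice the variance of the corresponding block. Its law is invariant under rotations within each cell.

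\begin{lemma}[Near-maximizers in the Gaussian model]\label{lem:gauss}
For every $\varepsilon>0$ there is $\delta'>0$ such that, with probability tending to one, every frame with $\tr(X^T\tilde WY)\ge d\sigma_*-\delta'$ is $\varepsilon$-typical.
\end{lemma}

\begin{proof}
Put $\tilde H=H(\tilde W)$. We use the following consequence of Bandeira et al.\ (2023) and the formula of Lehner (1999). Suppose that $\tilde H$ is centered Gaussian of dimension $O(n)$, that $\|\E\tilde H^2\|=O(1)$, and that the covariance of its entries has norm $O(1/n)$. Then, for deterministic $A_0$ and $Z\succ0$,
\[
\lambda_{\max}(A_0+\tilde H)\le\lambda_{\max}(A_0+Z^{-1}+\E\tilde HZ\tilde H)+o_P(1).
\]
Take $Z=\diag(\gamma)$, constant on types. Then $\E\tilde HZ\tilde H=\diag(S\gamma)+o(1)$, so $\tilde H\preceq\diag(\gamma^{-1}+S\gamma)+o_P(1)$. By compactness, finitely many $\gamma$ approximate the infimum in \eqref{eq:Lambda} uniformly in $w$. So, uniformly over unit vectors $\psi$ with squared norms $w$ on the types,
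\begin{equation}\label{eq:upper}
\psi^T\tilde H\psi\le\Lambda(w)+o_P(1)\le\sigma_*+o_P(1).
\end{equation}

Let $\mathcal E$ be the span of the eigenvectors with eigenvalue at least $\sigma_*-\delta$, where $\delta\in(0,1)$ is fixed. Take the resolvent at $z=\sigma_*+\delta$ and one node $i\in\N_1$. Positivity in \eqref{eq:schur} gives $h_i^TG^{(i)}h_i\preceq z$. Since $\|G^{(i)}\|\le2/\delta$, this form concentrates around its conditional mean, and $\tr G^{(i)}\le Cn$. By interlacing, $\dim\mathcal E\le C\delta n$, with $C$ independent of $\delta$.

For an $n\times d$ matrix $Y$ with $\|Y\|\le2$ and a cell $\mathsf c$, consider the $\mathcal W_2$ distance between the empirical law of the rows of $\sqrt nY_{\mathsf c}$ and $N(0,nY_{\mathsf c}^TY_{\mathsf c}/|\mathsf c|)$. Let $\varphi(Y)$ be its maximum over the cells. This is $C$-Lipschitz in the Frobenius norm. Let $O$ consist of independent Haar rotations of the cells. Then $\E\varphi(OY)\to0$ uniformly in $Y$. Concentration on the rotation group (Meckes, 2019) gives $P\{\varphi(OY)>\varepsilon/8\}\le e^{-c\varepsilon^2n}$ for large $n$.

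Let $\mathcal E'$ be the projection of $\mathcal E$ on the column coordinates. The matrices $Y$ with columns in $\mathcal E'$ and $\|Y\|\le2$ have a $c\varepsilon$-net of size $(C/\varepsilon)^{Cd\delta n}$. Also $O\mathcal E'$ has the same law as $\mathcal E'$. So if $\delta$ is small enough, then with probability tending to one $\varphi\le\varepsilon/4$ on all these matrices.

Now let $(X,Y)$ be as in the statement. The columns of $2^{-1/2}\binom XY$ are orthonormal. By \eqref{eq:upper}, every unit $\psi$ in their span has $\psi^T\tilde H\psi\ge\sigma_*-\delta'-o_P(1)$. This has two consequences. First, $\psi$ is within $(2\delta'/\delta)^{1/2}$ of $\mathcal E$, so $\varphi(Y)\le\varepsilon/2$ for small $\delta'$. Second, by \eqref{eq:upper} and Lemma~\ref{lem:profile}, the masses of $\psi$ on the types are close to $w^*$. As this holds throughout the span, $nY_{\mathsf c}^TY_{\mathsf c}/|\mathsf c|$ is close to $\omega_kI_d$. The frame is therefore $\varepsilon$-typical for small $\delta'$.
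\end{proof}

\subsubsection{Completion of the proof}

Put $L=C(\log n)^{10}$. Let $\mathcal F$ be the set of frames that are not $\varepsilon$-typical and have entries at most $L/\sqrt n$ in size. We transfer Lemma~\ref{lem:gauss} to $W$ by Lindeberg's method for maxima (Chatterjee, 2005). Take an $\varepsilon'$-net $\mathcal F'\subset\mathcal F$ of size $e^{C'n}$, and put
\[
\Phi(W)=\frac1{\beta n}\log\sum_{(X,Y)\in\mathcal F'}\exp\{\beta n\tr(X^TWY)\}.
\]
Choose $\varepsilon'$ small and then $\beta$ large. Then $\Phi$ is within $\delta'/8$ of the supremum over $\mathcal F$, for both $W$ and $\tilde W$, with probability tending to one. The $j$th derivative of $\Phi$ in one entry is $O(L^{2j}/n)$ for $j\le3$. The entries have third absolute moments $O(1/(nq))$, and the diagonal of $\tilde W$ has norm $o_P(1)$. Replacing the entries one at a time gives
\[
|\E f(\Phi(W))-\E f(\Phi(\tilde W))|\le CL^6/q+o(1)\to0
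\]
for every bounded $f$ with three bounded derivatives. So, with probability tending to one, $\tr(X^TWY)\le d\sigma_*-\delta'/2$ on $\mathcal F$.

Let $(X,Y)$ consist of the singular vectors for $\lambda_{K+1},\dots,\lambda_{K+d}$. Each pair $(x,y)$ of its columns has $|\bar Px|+|\Pi\bar Py|\le C$, and hence $|x^T\bar Py|\le C/q$. By Lemma~\ref{lem:deloc}, $\tr(X^TWY)\ge d\sigma_*-o_P(1)$, and the entries are at most $L/\sqrt n$. So the frame is $\varepsilon$-typical with probability tending to one.

By Wedin's theorem, the first $K$ columns of $\hat Y$ are within $C/q$, after an orthogonal transformation, of the normalized community indicators. Theorem~\ref{thm:embed} follows.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

We first prove a law of large numbers for the singular vectors, with rate $n^{-1/3}$. From it we derive the central limit theorem for smoothed labels. We then remove the smoothing.

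From now on we use the normalization
\[
M=\frac{A}{\sqrt{np(1-p)}}=W+\frac\mu n(\one\one^T-I),\qquad\mu=\nu\sqrt n,\qquad\sigma_*=1+r .
\]
Thus $\E W_{ij}^2=1/n$ and $D_n(x,y)=\sqrt n\ip{x,Wy}$. Write $\ip x=\ip{x,\one}$, and $x\circ y$ for the entrywise product.

In each fold, let $\sigma$ be the second singular value of $\Pi M$. Let $\psi=(u,v)$ be its singular vectors, scaled so that $\ip{u,u}=\ip{v,v}=1$. Fix their sign by requiring $\mathsf g^T\psi>0$, where $\mathsf g$ is an independent standard Gaussian vector. Put $H=H(M)$. Let $R_\kappa$ be the inverse of $\sigma+\kappa-H$ on $\psi^\perp$, extended by zero, and put $R=R_0$.

Let $\Omega(L)$ be the event that, in every fold, $\sigma$ is simple, $\tr R^2\le Ln^{4/3}$ and $\mathsf g^T\psi\ge\sqrt n/L$. We write $X\prec x_n$ if
\[
P\{\Omega(L),\ |X|>n^\varepsilon x_n\}=O(n^{-C})\quad\text{for all }\varepsilon,C>0\text{ and every sequence }L=n^{o(1)},
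\]
uniformly in the indices present. We write $X\approx X'$ if $X-X'\prec n^{-1/3}$. A \emph{cutoff} $\chi$ is a smooth function of the variables $n^{-4/3}\tr R^2$ and $n^{-1/2}\mathsf g^T\psi$ that equals one on $\Omega(L)$ and zero off $\Omega(2L)$. On its support, $\psi$ and $R$ are polynomially bounded. So bounds in $\prec$ give moment bounds after multiplication by $\chi$.

A matrix is \emph{nearby} if it is obtained from $W$ by moving a bounded number of entries by $O(n^{-1/2})$. A bound \emph{holds nearby} if it holds, in the sense above, simultaneously at all nearby matrices that satisfy the conditions of $\Omega(L)$.

\subsubsection{Preliminary results}

For $\kappa\ge0$, let $(m_u,m_v)$ be the smaller positive solution of
\begin{equation}\label{eq:m}
1/m_u+m_v=1/m_v+am_u=\sigma_*+\kappa .
\end{equation}
Both are decreasing and $\frac12$-H\"older in $\kappa$, with values $1/r$ and $1$ at $\kappa=0$. Let $\mathbf m(\kappa)$ be the diagonal matrix with $m_u$ on the row coordinates and $m_v$ on the column coordinates.

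\begin{lemma}[Resolvent bounds]\label{lem:local}
There is $L=n^{o(1)}$ with $P\{\Omega(L)\}\to1$. For $0\le\kappa\le n^{-1/5}$, the following bounds hold nearby:
\[
\sigma-\sigma_*\prec n^{-2/3},\quad\psi_\alpha\prec1,\quad(R_\kappa)_{\alpha\beta}\approx\mathbf m(\kappa)_{\alpha\beta},\quad(R_\kappa^2)_{\alpha\alpha}\prec(\kappa+n^{-2/3})^{-1/2}.
\]
\end{lemma}

\begin{proof}
In this proof, estimates containing $\varepsilon$ hold with probability $1-O(n^{-C})$ for every $C$.

\emph{The cited result.} Let $Y$ be the $\N_1\times\N_2$ block of $W$. Let $\Sigma\succ0$ be independent of $Y$, with $\Sigma$ and $\Sigma^{-1}$ bounded. On $0<m<1/(b\|\Sigma\|)$ put
\[
f(m)=1/m+n^{-1}\tr(\Sigma^{-1}-bm)^{-1},\qquad\mathsf e=\min f .
\]
Suppose that the minimizer stays away from the endpoints. Then Theorem~3.14 and Corollary~3.19 of Knowles and Yin (2017) give the following.
\begin{enumerate}
\item[(i)] The two largest eigenvalues of $Y^T\Sigma Y$ are $\mathsf e+O(n^{-2/3+\varepsilon})$. On the scale $n^{-2/3}$ they have the same joint limit as for the GOE, up to a constant factor.
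\item[(ii)] Let $\mathsf e+n^{-2/3+\varepsilon}\le z\le\mathsf e+c$, and let $m$ be the smaller root of $f(m)=z$. Tested against unit vectors independent of $Y$,
\[
\begin{pmatrix}\Sigma^{-1}&-Y\\-Y^T&z\end{pmatrix}^{-1}=\begin{pmatrix}(\Sigma^{-1}-bm)^{-1}&0\\0&m\end{pmatrix}+O(n^{-1/3+\varepsilon}).
\]
\end{enumerate}
In (ii) their local law is applied at $z+\mathrm in^{-2/3}$. By (i) and the spectral decomposition, passing to real $z$ costs no more than the imaginary part, which is of the order of the error.

\emph{The matrix without the mean.} Put $H_0=H(W-\mu I/n)$ and $G_0(E)=(E-H_0)^{-1}$. Let $X$ be the $\N_1\times\N_1$ block of $W-\mu I/n$. Its norm is $2r+o(1)<\sigma_*$. Eliminating the column coordinates of $\N_1$ from $E-H_0$ leaves the matrix in (ii), with $z=E$ and $\Sigma=\Sigma_E=(E-X^2/E)^{-1}$.

By the semicircle law and rigidity (Bloemendal et al., 2014), $f(m)=1/m+ax+O(n^{-1+\varepsilon})$, where $x$ is the smaller root of
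\[
ax^2-Ex+E/(E-bm)=0 .
\]
The shift $\mu/n$ has no first order effect here, because the function of $X$ is even. At $E=\sigma_*$ and $m=1$ we find $x=1/r$ and $a\,dx/dm=1$. So the limiting minimizer is $1$, and $\mathsf e=\sigma_*+O(n^{-1+\varepsilon})$. The endpoint condition holds because $\sigma_*(\sigma_*-b)-4a=r(1-r)^2>0$. The equation $f(m)=E$ reduces to \eqref{eq:m}, with $(x,m)=(m_u,m_v)$. Now apply (ii), and then the isotropic semicircle law to the resulting functions of $X$. The block that links row and column coordinates is an odd function of $X$, so it has limit zero. For deterministic unit vectors $y,y'$ we get
\begin{equation}\label{eq:G0}
y^TG_0(\sigma_*+\kappa)y'=y^T\mathbf m(\kappa)y'+O(n^{-1/3+\varepsilon}),\qquad n^{-2/3+\varepsilon}\le\kappa\le n^{-1/6}.
\end{equation}
Subtracting the values at $\kappa$ and $2\kappa$ gives
\begin{equation}\label{eq:G2}
y^TG_0(\sigma_*+\kappa)^2y\le Cn^\varepsilon\kappa^{-1/2}.
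\end{equation}
So the window $|E-\sigma_*|\le n^{-2/3+\varepsilon}$ contains at most $n^{C\varepsilon}$ eigenvalues, and $y$ has squared norm at most $n^{-1+C\varepsilon}$ on their eigenvectors.

Put $Q(E)=Y^T\Sigma_EY$, which decreases in $E$. For $k=1,2$, the $k$th eigenvalue $\lambda_k^0$ of $H_0$ solves $\lambda_k(Q(E))=E$. By (i), $\lambda_k^0-\sigma_*$ is both $O(n^{-2/3+\varepsilon})$ and $O_P(n^{-2/3})$. Expand $Q(\sigma_*+t)=Q+tQ'+O(t^2)$, and apply (i) at small fixed $t$ of both signs. This shows that $y^TQ'y\to\mathsf e'$ uniformly over unit $y$ with $y^TQy\ge\sigma_*-o(1)$. Here $\mathsf e'\le0$ is the derivative in $E$ of the limiting edge. The max-min formula then gives
\[
(1-\mathsf e')(\lambda_k^0-\sigma_*)=\lambda_k(Q)-\sigma_*+o_P(n^{-2/3}).
\]
By (i), $\lambda_1^0-\lambda_2^0\ge2n^{-2/3}/\log n$ with probability tending to one.

\emph{Adding the mean.} We have $H=H_0+ZTZ^T$. The two columns of $Z$ are the unit constant vectors on the row and on the column coordinates, and $T$ has eigenvalues $\pm r\mu$. Let $E$ lie in the window, at distance at least $n^{-0.9}$ from the spectrum of $H_0$. By \eqref{eq:G0} and \eqref{eq:G2}, $Z^TG_0(E)Z-T^{-1}=\diag(1/r,1)+o(1)\succ0$. Compute the inertia of
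\[
\begin{pmatrix}H_0-E&Z\\Z^T&-T^{-1}\end{pmatrix}
\]
through its two Schur complements. This shows that $H$ has exactly one more eigenvalue above $E$ than $H_0$. Hence the second and third eigenvalues of $H$ are within $n^{-0.8}$ of $\lambda_1^0$ and $\lambda_2^0$.

By Woodbury's formula, \eqref{eq:G0} holds for the entries of $G=(E-H)^{-1}$. Then so does \eqref{eq:G2}. Passing to a nearby matrix changes these entries by $O(n^{-1/2})$, by a Neumann series, and no eigenvalue crosses $E$. It moves $\sigma$ by $O(1/n)$, since the eigenvectors in the window are delocalized.

On $\Omega(L)$, the distance from $\sigma$ to the other eigenvalues is at least $n^{-2/3}L^{-1/2}$. Compare the spectral decompositions of $R_\kappa$ and $G(\sigma_*+\kappa+n^{-2/3+\varepsilon})$, using \eqref{eq:G2}. This gives the stated bounds with an extra factor $n^{C\varepsilon}$. The same comparison, with the gap found above, gives $\tr R^2\le n^{4/3+C\varepsilon}$ with probability tending to one. Since $\varepsilon$ is arbitrary, the lemma follows.
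\end{proof}

For a pair $e=\{i,j\}$, let $\partial=\partial_e=\partial_{ij}$ be the derivative in $W_{ij}=W_{ji}$. With $J=H(e_ie_j^T+e_je_i^T)$, perturbation theory gives
\begin{equation}\label{eq:deriv}
\begin{gathered}
\partial\sigma=\frac{\psi^TJ\psi}{2n},\qquad\partial\psi=RJ\psi,\qquad\partial^2\psi=2R(J-\partial\sigma)\partial\psi-\frac{|\partial\psi|^2}{2n}\psi,\\
\partial R_\kappa=R_\kappa(J-\partial\sigma)R_\kappa-\frac{R_\kappa RJ\psi\psi^T+\psi\psi^TJRR_\kappa}{2n}.
\end{gathered}
\end{equation}
For any function $X$ of $A$, let $X^1,X^0$ be its values at $A_e=1,0$, and put $d_eX=X^1-X^0$. A direct check gives
\begin{equation}\label{eq:two}
W_eX=W_e\{(1-p)X^1+pX^0\}+\sqrt{p(1-p)/n}\;d_eX .
\end{equation}
The last term is $1/n$ times an average of $\partial_eX$ over nearby matrices.

Call a variable \emph{tame} if it and all its mixed derivatives of any fixed order are $\prec1$ nearby.

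\begin{lemma}\label{lem:tame}
The variables $\psi_\alpha$, $R_{\alpha\beta}$, $\chi$ and $n^{1/3}\partial\chi$ are tame, and $|\partial^k\psi|\prec n^{1/6}$ nearby for $k\ge1$. If the $y_j$ are uniformly tame, so are the entries of $Wy$.
\end{lemma}

\begin{proof}
Consider the variables
\[
\psi_\alpha,\quad R_{\alpha\beta},\quad n^{1-2k/3}(R^k)_{\alpha\beta},\quad n^{1/2-2l/3}(R^l\mathsf g)_\alpha,\quad n^{-2k/3}\tr R^k,\quad n^{-1/2}\mathsf g^T\psi,
\]
for $k\ge2$ and $l\ge1$. They are $\prec1$ nearby, by Lemma~\ref{lem:local}, the bound $\|R\|\prec n^{2/3}$, and Gaussian tails. By \eqref{eq:deriv}, the derivative of each is a polynomial in these variables with bounded coefficients. For the last two the coefficients are $O(n^{-1/3})$. Similarly, $\partial^k\psi$ is a combination with tame coefficients of the vectors $n^{-2(l-1)/3}R^le_\alpha$ and $n^{-1/3}\psi$. These have norm $\prec n^{1/6}$.

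For the last claim, expand $\E\chi(\sum_jW_{ij}y_j)^{2m}$. Consider a term in which $s$ indices occur exactly once. Applying \eqref{eq:two} to each of them bounds the term by $n^{-s-(2m-s)/2+\varepsilon}$. There are $O(n^{s+(2m-s)/2})$ such terms, so $(Wy)_i\prec1$. The derivatives of $(Wy)_i$ are sums of the same kind plus tame terms. They are trivially $\prec\sqrt n$ nearby, which extends each bound to nearby matrices.
\end{proof}

\subsubsection{A law of large numbers}

Fix a fold and $0\le\kappa\le n^{-1/5}$. Let $\mathsf g'$ be another independent standard Gaussian vector, and put
\[
\xi=(\kappa+n^{-2/3})^{1/4}R_\kappa\mathsf g' .
\]
A \emph{field} $\zeta=(\zeta^u,\zeta^v)$ is either $\xi$ or the vector $\psi$ of some fold. Each field has its own $\Pi$ and $\mathbf m$, with $\kappa=0$ for $\psi$. By Lemma~\ref{lem:local} and \eqref{eq:deriv}, the entries of a field are $\prec1$, and nearby
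\begin{equation}\label{eq:field}
\partial_{ij}\zeta_i^v\approx m_v\zeta_j^u,\qquad\partial_{ij}\zeta_i^u\approx m_u\Pi_{ii}\zeta_j^v,\qquad\partial_{ij}\zeta_k\approx0\quad(k\ne i,j).
\end{equation}
A vector $x$ is \emph{local} if $x_i$ is a function $\varphi$ of the fold containing $i$ and of the values of the fields at $i$. We require each derivative of $\varphi$ to be bounded by $n^{o(1)}$ times a fixed polynomial. It is \emph{$\psi$-local} if $\xi$ is not involved. Define
\[
\On x=\sum_\zeta\big\{m_v\ip{\partial\varphi/\partial\zeta^v}\,\zeta^u+m_u\ip{\Pi\,\partial\varphi/\partial\zeta^u}\,\zeta^v\big\}.
\]
This is the analogue of the Onsager term in approximate message passing (Bayati and Montanari, 2011).

\begin{lemma}\label{lem:bilinear}
For local $x,y$ we have $\ip{x,Wy}\approx\ip{\On x,y}+\ip{x,\On y}$.
\end{lemma}

\begin{proof}
Suppose that $X_e$ does not depend on $A_e$. We claim that, for fixed $m\ge2$,
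\begin{equation}\label{eq:moment}
\Big\|\sum_e\sqrt nW_eX_e\Big\|_m\le C\Big(\sum_e\|X_e\|_m^2\Big)^{1/2}+C\log n\Big(\sum_{e\ne e'}\|d_{e'}X_e\|_m^2\Big)^{1/2}.
\end{equation}
The proof adapts the dyadic argument of Bousquet et al.\ (2020). Pad the number of pairs to a power of two, $N$, and order them at random. Let $\E_B$ average over the variables in a dyadic block $B$. Telescope $X_e$ along the blocks that contain $e$. The full averages give the first term, by Khintchine's inequality. For a block $B$ with sibling $B'$, Khintchine's inequality in $B$ and Burkholder's inequality in $B'$ give
\[
\Big\|\sum_{e\in B}\sqrt nW_e\,\E_B(1-\E_{B'})X_e\Big\|_m^2\le C\sum_{e\in B,\,e'\in B'}\|d_{e'}X_e\|_m^2 .
\]
There are $N/2^j$ blocks of size $2^j$. Two given pairs lie in sibling blocks of this size with probability $2^j/(N-1)$. Apply Cauchy--Schwarz at each level and average over the ordering. This proves \eqref{eq:moment}.

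Now apply \eqref{eq:two} to $\chi\cdot(x_iy_j+x_jy_i)$, sum over the pairs, and divide by $n$. Let $X_e$ be the expression in braces. We may truncate it at $\pm n$. By \eqref{eq:field}, $d_{e'}X_e\prec n^{-5/6}$ for disjoint pairs, and $d_{e'}X_e\prec n^{-1/2}$ otherwise. So by \eqref{eq:moment} the first terms of \eqref{eq:two} contribute
\[
\prec n^{-3/2}(n^2+n^{4-5/3}+n^{3-1})^{1/2}\le Cn^{-1/3}.
\]
By \eqref{eq:field}, the second terms contribute $\ip{\On x,y}+\ip{x,\On y}$, up to an error $\prec n^{-1/3}$.
\end{proof}

Let $\mathcal Y$ be the class of vectors in $\R^{\N_1}\oplus\R^n$ whose two halves are finite sums of vectors $x$ and $x\circ Wx'$, with $x,x'$ $\psi$-local.

\begin{lemma}\label{lem:lln}
\begin{enumerate}
\item[(a)] $\mu\ip u\approx\mu\ip v\approx0$.
\item[(b)] Let $x$ be $\psi$-local. Replace the coordinates of $v$, and those of $ru$ on $\N_1$, by independent standard normal variables, independently in all folds. Then $\ip x$ is $\approx$ its expectation after this replacement.
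\item[(c)] For $y,y'\in\mathcal Y$ we have $\ip{Ry,Ry}\prec n^{2/3}$ and $\ip{y,Ry'}\prec n^{2/9}$. If $y'$ is $(\one_1,0)$ or $(0,\one)$, then $\mu\ip{y,Ry'}\prec n^{2/9}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be a field and let $x$ be $\psi$-local. Test $(\sigma+\kappa-H)\zeta$ against $(\Pi x,0)$ and $(0,x)$. The result is zero for $\psi$. It is $\prec n^{-1/2}$ for $\xi$, because $\mathsf g'$ is independent of $x$. Lemma~\ref{lem:bilinear} and \eqref{eq:m} give
\begin{equation}\label{eq:se}
\frac{\ip{x,\zeta^u}}{m_u}\approx\ip{\On\Pi x,\zeta^v}+\mu\ip{\Pi x}\ip{\zeta^v},\qquad
\frac{\ip{x,\zeta^v}}{m_v}\approx\ip{\On x,\zeta^u}+\mu\ip x\ip{\zeta^u}.
\end{equation}
Taking $x=\one$ gives first $\ip{\zeta^u},\ip{\zeta^v}\prec1/\mu$, and then $\mu\ip{\zeta^u}\approx\mu\ip{\zeta^v}\approx0$. This proves (a) and removes the last terms in \eqref{eq:se}.

Let $(u',v')$ be the singular vectors of any fold, with projection $\Pi'$, and put $a'=\ip{\Pi\Pi'\one}$. Then $\On v'=u'$, $\On u'=rv'$, $\On\Pi v'=au'$ and $\On\Pi u'=(a'/r)v'$. So \eqref{eq:se} gives
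\begin{align*}
\ip{u',\zeta^v}&\approx rm_v\ip{v',\zeta^u}\approx ram_um_v\ip{u',\zeta^v},\\
\ip{v',\zeta^v}&\approx m_v\ip{u',\zeta^u}\approx(a'/r)m_um_v\ip{v',\zeta^v}.
\end{align*}
Since $m_um_v\le1/r$, the last coefficients are at most $a$ and $a'/a$. So the overlaps in the first line are always $\approx0$. Those in the second line are $\approx0$ when the folds differ, because then $a'<a$. They are also $\approx0$ for $\zeta=\xi$ in the same fold, because $\ip{u,\xi^u}+\ip{v,\xi^v}=0$.

With $\zeta=\psi$, \eqref{eq:se} now becomes
\[
\ip{x,v}\approx\ip{\partial\varphi/\partial v},\qquad\ip{x,u}\approx a^{-1}\ip{\Pi\,\partial\varphi/\partial u}.
\]
These are Stein's identities for the Gaussian law in (b). Apply them, on each fold separately, to the partial derivatives of the Ornstein--Uhlenbeck solution of Stein's equation for $\varphi$. These satisfy the same growth conditions as $\varphi$. This proves (b).

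With $\zeta=\xi$, \eqref{eq:se} gives $\ip{x,\xi^u}\approx\ip{x,\xi^v}\approx0$ for every $\psi$-local $x$. Next apply Lemma~\ref{lem:bilinear} to $\ip{x\circ\xi^v,Wx'}$ and $\ip{x\circ\xi^u,Wx'}$. Every resulting term contains a factor of the kind just bounded. Hence $\ip{y,\xi}\approx0$ for all $y\in\mathcal Y$. Given everything except $\mathsf g'$, this variable is Gaussian with variance $n^{-1}(\kappa+n^{-2/3})^{1/2}\ip{y,R_\kappa^2y}$. Therefore
\[
\ip{y,R_\kappa^2y}\prec n^{1/3}(\kappa+n^{-2/3})^{-1/2}.
\]
The case $\kappa=0$ is the first bound in (c). It also follows that the eigenvalues at distance between $\kappa$ and $2\kappa$ from $\sigma$ contribute $\prec n^{1/3}\kappa^{1/2}$ to $\ip{y,|R|y}$. Sum this over dyadic $\kappa\le n^{-2/9}$, and use $\ip{y,y}\prec1$ for the more distant eigenvalues. This gives $\ip{y,|R|y}\prec n^{2/9}$, and the second bound follows by Cauchy--Schwarz.

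Finally, $(\sigma-H)(0,\one)+\mu(\one_1,0)$ and $(\sigma-H)(\one_1,0)+a\mu(0,\one)$ belong to $\mathcal Y$. Applying $R$ gives the last bound.
\end{proof}

\subsubsection{A central limit theorem for smoothed labels}

\begin{lemma}\label{lem:clt}
Let $f=f_n$ be odd, with $f$ and each of its derivatives bounded by $n^{o(1)}$. Suppose that $f\to\sign$ in $L^2(N(0,1))$. If $F$ is replaced by $f(v)$ in every fold, then $D_n$ converges in distribution to $D$.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal. Put $c_n=\E f'(Z)$, which tends to $c_0=\sqrt{2/\pi}$, and put $h(z)=f(z)-c_nz$. Then $h(Z)$, $h'(Z)$ and $Zh(Z)$ have mean zero, and $\E h(Z)^2\to1-c_0^2$. We also write $h,h'$ for the vectors $h(v),h'(v)$. On these vectors and on $v$, the subscripts $1,2$ denote restriction to $\N_1,\N_2$. In each fold put
\[
\mathcal B=\{\one_1,\one_2,v_1,v_2,h_1,h_2\},\quad w=Wh_1,\quad\tau=\sqrt n\ip{u,v},\quad\tau'=\sqrt n\ip{u,h}.
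\]
Write $X\simeq X'$ if $X-X'\prec n^{-1/9}$. We use repeatedly that $\sqrt nXX'\simeq0$ when $X\approx X'\approx0$. By Lemmas~\ref{lem:bilinear} and~\ref{lem:lln}, the inner products of $w$ with $\one$, and with $u$ and $v$ of any fold, are $\approx0$. The singular vector equations give
\begin{equation}\label{eq:forced}
D_n(u,u)\simeq\sigma_*\tau+\nu,\qquad D_n(v_1,v)\simeq\sigma_*\tau+a\nu,\qquad D_n(h_1,v)\simeq\sigma_*\tau'.
\end{equation}

\emph{Step 1: integration by parts.} Let $\Phi$ be a linear combination of $uu^T$, $uw^T$ and the matrices $xy^T$ with $x,y\in\mathcal B$, all from one fold. Put
\[
D_n(\Phi)=n^{-1/2}\sum_{i\ne j}W_{ij}\Phi_{ij},\qquad\dv\Phi=n^{-3/2}\sum_{i\ne j}\partial_{ij}\Phi_{ij},\qquad\mathcal V=(\Phi+\Phi^T)/n .
\]
Let $\nabla_\Phi$ be the derivative in the direction $n^{-1/2}\mathcal V$. Let $\mathbf T$ list $\tau,\tau'$ and all $D_n(x,y)$ with $x,y\in\mathcal B$, over all folds. Put $\Psi=\chi e^{\mathrm it\cdot\mathbf T}$, with a cutoff satisfying $P(\chi=1)\to1$. We claim that, locally uniformly in $t$,
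\begin{equation}\label{eq:stein}
\E\{(D_n(\Phi)-\dv\Phi)\Psi\}=\mathrm i\,\E\{(t\cdot\nabla_\Phi\mathbf T)\Psi\}+o(1).
\end{equation}
Apply the cumulant expansion (Khorunzhy et al., 1996) to $X=\Phi_{ij}\Psi$:
\[
\E W_eX=n^{-1}\E\partial X+c_pn^{-3/2}\E\partial^2X+O(n^{-2}\E\sup|\partial^3X|).
\]
Here $c_p$ depends only on $p$, and the supremum is over $W_e$ between its two values.

Each $T\in\mathbf T$ has gradient $n^{-1/2}y_T$ in the vector $\psi$ of its fold, with $y_T\in\mathcal Y$. By Lemma~\ref{lem:tame}, $\partial^kT\prec n^{1/6}$ nearby for $1\le k\le3$. By \eqref{eq:deriv},
\[
|\partial_{ij}T|+|\partial_{ij}^2T|\prec n^{-1/6}+n^{-1/2}\{|(Ry_T)_i|+|(Ry_T)_j|\}.
\]
By Lemma~\ref{lem:lln}(c), the right side is $\prec n^{-1/6}$ in root mean square over $(i,j)$. Moving $W_e$ changes $\partial_eT$ by $\prec n^{-1/3}$. So the average of $\sup|\partial^3X|$ over the pairs is $\prec n^{1/6}$, and the remainders contribute $o(1)$. The same holds for the terms of $\partial^2X$ in which $\Psi$ is differentiated.

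The remaining second derivative term is a multiple of $\E\{\Psi n^{-2}\sum\partial_{ij}^2\Phi_{ij}\}$. Up to errors $\prec n^{-1/3}$, $\partial\psi_i$ and $\partial^2\psi_j$ are linear in $\psi_j$, while $\partial\psi_j$ and $\partial^2\psi_i$ are linear in $\psi_i$. Let $x,y\in\mathcal B\cup\{u\}$. Unless both are deterministic, one of them, say $x$, is odd. Then $\partial^2(x_iy_j)$ is $\approx$ a sum of products of an odd local function at $i$ and a factor depending on $j$. Its average is $\approx0$ by Lemma~\ref{lem:lln}(b).

For $uw^T$, let $N=W\diag(h_1')R^{v\cdot}$, where $R^{v\cdot}$ consists of the rows of $R$ at the column coordinates. Its entries are tame, and $\|N\|_F^2\prec n^{4/3}$. By \eqref{eq:deriv},
\[
\partial w_j=(h_1)_i+(NJ\psi)_j,\qquad\partial^2w_j-2\partial(h_1)_i-2(NJ\partial\psi)_j\prec n^{-1/6}.
\]
The block $N_{ji}$ is $\prec n^{-1/3}$ in root mean square, so it can be dropped. After that, $\partial w_j$ is odd in $\psi_i$ and $\partial^2w_j$ is even. So $\partial^2(u_iw_j)$ is odd in $\psi_i$, and the same argument applies.

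The first derivative terms give $\E(\Psi\dv\Phi)+\E\nabla_\Phi\Psi$, up to diagonal terms that are $\prec n^{-1/3}$. It remains to show that $\nabla_\Phi\chi\simeq0$. In every fold, $\ip{u,\mathcal Vv}\approx0$ for the matrices $\Phi$ considered. So Lemma~\ref{lem:lln}(c) gives
\[
\nabla_\Phi\,n^{-4/3}\tr R^2=2n^{-11/6}\{\tr R^3H(\mathcal V)-\ip{u,\mathcal Vv}\tr R^3\}\prec n^{-1/6}.
\]
It also gives $\nabla_\Phi\,n^{-1/2}\mathsf g^T\psi=n^{-1}\mathsf g^TRH(\mathcal V)\psi\prec n^{-1/6}$, since $\mathcal V$ and $\psi$ depend on $\mathsf g$ only through finitely many signs. This proves \eqref{eq:stein}.

\emph{Step 2: two formulas.} For $T=D_n(x',y')$,
\begin{equation}\label{eq:grad}
\nabla_\Phi T=\ip{x',\mathcal Vy'}+\ip{y_T,R(\Pi\mathcal Vv,\mathcal Vu)},
\end{equation}
where $R,\Pi,u,v$ belong to the fold of $T$. For $T=\tau,\tau'$ the first term is absent, and $y_\tau=(v_1,u)$, $y_{\tau'}=(h_1,u\circ h')$. The vector $(\Pi\mathcal Vv,\mathcal Vu)$ is a combination of elements of $\mathcal Y$. By Lemma~\ref{lem:lln}(c), terms with a coefficient $\approx0$ may be dropped. In particular, the second term of \eqref{eq:grad} is $\simeq0$ when $T$ and $\Phi$ belong to different folds.

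Next, let $x_i=\varphi_i(\psi_i)$, and let $y$ be one of the vectors above. Substituting $\partial\psi=RJ\psi$ gives
\begin{equation}\label{eq:div}
n^{-3/2}\sum_{i\ne j}y_j\partial_{ij}x_i\simeq\sqrt n\{\mathsf A(x)\ip{u,y}+\mathsf B(x)\ip{v,y}\},
\end{equation}
where $\mathsf A(x)=n^{-1}\sum_i\nabla\varphi_i\cdot R_{i,i^v}$ and $\mathsf B(x)=n^{-1}\sum_{i\in\N_1}\nabla\varphi_i\cdot R_{i,i^u}$. The omitted terms, which contain the blocks $R_{ij}$, have the form $n^{-1/2}\ip{y',Ry''}$ with $y',y''\in\mathcal Y$.

For $x\in\mathcal B$, put $c(v_1)=a$, $c(v_2)=b$, and $c(x)=0$ otherwise. Then $\mathsf A(x)\approx\ip{v,x}\approx c(x)$ and $\mathsf B(x)\approx\ip{u,x}\approx0$. For $\Phi=xy^T$ with $x,y\in\mathcal B$, put $\bar\Phi=\Pi\{c(x)y+c(y)x\}$, and extend this linearly. Then
\begin{equation}\label{eq:bar}
\dv\Phi\simeq\sqrt n\{\ip{u,\bar\Phi}+\mathsf B(\bar\Phi)\}.
\end{equation}
Within the fold of $\Phi$, the vector $(\Pi\mathcal Vv,\mathcal Vu)$ may be replaced by $(\bar\Phi,0)$ in \eqref{eq:grad}.

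\emph{Step 3: the free directions.} Call $\Phi$, built from $\mathcal B$, \emph{free} if $\bar\Phi$ is a multiple of $\one_1$. Under the form \eqref{eq:cov}, the product of $\Phi$ with $zv^T$ is $\ip{\bar\Phi,z}$ for $z=v_1,h_1$. So the free matrices are exactly those orthogonal, in the limit, to $v_1v^T$ and $h_1v^T$.

For free $\Phi$, Lemma~\ref{lem:lln}(a) gives $\dv\Phi\simeq0$. By Lemma~\ref{lem:lln}(c), only the first term of \eqref{eq:grad} survives. Thus \eqref{eq:stein} is a differential equation for the characteristic function, with error $o(1)$. Solving it shows that the variables $D_n(\Phi)$, for free $\Phi$ in all folds, are asymptotically Gaussian with covariance \eqref{eq:cov}. It also shows that they are asymptotically independent of all the $\tau$ and $\tau'$. In the next two steps, $\Psi$ depends only on the $\tau$ and $\tau'$.

\emph{Step 4: the overlap $\tau$.} Take $\Phi=uu^T/2-v_1v^T/(1+a)$. Put $\vartheta=n^{-1}\sum_{i\in\N_1}R_{i^ui^v}$. Then $\mathsf A(u)=\mathsf B(v_1)=\vartheta$ and $\mathsf B(u)\approx r$. By \eqref{eq:div} and \eqref{eq:bar},
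\[
\dv\Phi\simeq(\sqrt n\vartheta+r\tau)-(\tau+\sqrt n\vartheta)=(r-1)\tau .
\]
Together with \eqref{eq:forced}, this gives
\[
D_n(\Phi)-\dv\Phi\simeq\frac{(1-r)^3\tau+b\nu}{2(1+a)}.
\]
In \eqref{eq:grad} we may replace $(\Pi\mathcal Vv,\mathcal Vu)$ by $(-v_1,u)$, which equals $\sigma^{-1}(\sigma-H)(0,u)$. So $\nabla_\Phi\tau\simeq1/\sigma_*$ and $\nabla_\Phi\tau'\simeq\ip{u\circ h',u}/\sigma_*\simeq0$.

\emph{Step 5: the overlap $\tau'$.} Take $\Phi=\sigma_*h_1v^T-uw^T$. Since $Wu=\sigma v-\mu\ip u\one+\mu u/n$, we have $D_n(u,w)\simeq\sigma_*D_n(h_1,v)$. Hence $D_n(\Phi)\simeq0$.

By \eqref{eq:bar}, $\dv(h_1v^T)\simeq\tau'+\sqrt n\,\mathsf B(h_1)$. In $\dv(uw^T)$, differentiating $u_i$ contributes $r\sigma_*\tau'$, by \eqref{eq:div} and \eqref{eq:forced}. Write $\mathsf h=\diag(h_1')$. Up to terms $n^{-1/2}\ip{y,Ry'}$, differentiating $w_j$ contributes
\[
\tau'+n^{-1/2}\tr(\mathsf hR^{vv}W)+n^{-1/2}\ip{u,v}\tr(\mathsf hR^{vu}\Pi W).
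\]
In both traces we may replace $W$ by $M$, at a cost $\prec n^{2/9}$. This follows from Lemma~\ref{lem:lln}(c), Lemma~\ref{lem:local} and $\ip{h_1'}\approx0$. The identity $R(\sigma-H)=I-\psi\psi^T/(2n)$ gives
\[
R^{vv}M\Pi=\sigma R^{vu}+\frac{vu^T}{2n},\qquad R^{vu}\Pi M=\sigma R^{vv}-I+\frac{vv^T}{2n}.
\]
So the first trace term is $\simeq\sigma_*\sqrt n\,\mathsf B(h_1)$. The second trace is $\prec n^{2/3}$, so its term is $\simeq0$. Altogether,
\[
D_n(\Phi)-\dv\Phi\simeq-(\sigma_*-r\sigma_*-1)\tau'=a\tau'.
\]
In \eqref{eq:grad} we may replace $(\Pi\mathcal Vv,\mathcal Vu)$ by $(\sigma_*h_1,-w)$, and then by $(\sigma-H)(h_1,0)+\mu\ip{h_1}(0,\one)$. The last term is negligible by Lemma~\ref{lem:lln}(c). So $\nabla_\Phi\tau\simeq0$ and $\nabla_\Phi\tau'\simeq\ip{h_1,h_1}\simeq a\,\E h(Z)^2$.

\emph{Step 6: conclusion.} By \eqref{eq:stein} and Steps 4 and 5, all the overlaps are asymptotically independent, with limits
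\[
\tau\sim N\Big(-\frac{b\nu}{(1-r)^3},\ \frac{2(1+a)}{\sigma_*(1-r)^3}\Big),\qquad\tau'\sim N(0,1-c_0^2).
\]
Under \eqref{eq:cov}, the pairs $(v_1,v)$ and $(h_1,v)$ would have variances $a(1+a)$ and $a(1-c_0^2)$. By \eqref{eq:forced}, their true limits are obtained by adding independent normal variables
\[
X\sim N\Big(a\nu-\frac{\nu\sigma_*^2}{(1-r)^2},\ (1+a)\Big\{\frac{2\sigma_*}{(1-r)^3}-a\Big\}\Big),\qquad X'\sim N\big(0,(1+2r)(1-c_0^2)\big).
\]
Take $F=c_nv+h$. Then $\bar\Phi=2ac_nF_1$ for $\Phi=F_1F_1^T$, and $\bar\Phi=bc_nF_1$ for $\Phi=F_1F_2^T$. The other pairs from $\{\one_1,\one_2,F_1,F_2\}$ are free. A matrix with $\bar\Phi=F_1$ differs from $c_nv_1v^T/(1+a)+h_1v^T$ by a free matrix. This gives \eqref{eq:D} with $U=c_0^2X/(1+a)+c_0X'$, whose law is \eqref{eq:U}.
\end{proof}

\subsubsection{Removing the smoothing}

The true labels are discontinuous functions of $v$. To handle them we need to control the entries of $v$ on scales below $n^{-1/2}$.

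\begin{lemma}[Decay of characteristic functions]\label{lem:fourier}
Fix $k\ge1$ and $\gamma\in(0,1/10)$. Let $Y$ be bounded and tame, let $i_1,\dots,i_k$ be distinct nodes, and let $n^\gamma\le\max_l|s_l|\le n^{3/5}$. Then, for every cutoff $\chi$ and every $C$,
\[
\E\Big\{\chi Y\exp\Big(\mathrm i\sum_ls_lv_{i_l}\Big)\Big\}=O(n^{-C}).
\]
\end{lemma}

\begin{proof}
Assume that $s=s_1>0$ is the largest $|s_l|$, and put $i=i_1$. Let $\mathcal J$ be an independent uniformly random set of $\lceil n^{\gamma/2}\max(1,n/s^2)\rceil$ nodes other than the $i_l$. Put $\epsilon^2=|\mathcal J|/n$, so that $s\epsilon^2\le2n^{-\gamma/2}$. Let $\E_{\mathcal J}$ average over the $W_{ij}$ with $j\in\mathcal J$. Write $d_j=d_{\{i,j\}}$ and $d_S=\prod_{j\in S}d_j$.

Take a wider cutoff $\chi'$, equal to one on the support of $\chi$. Put
\[
\phi=\chi'\sum_ls_lv_{i_l},\qquad c_j=\E_{\mathcal J}d_j\phi,\qquad\phi_0=\sum_{j\in\mathcal J}c_jA_{ij},\qquad Y'=\chi Ye^{\mathrm i(\phi-\phi_0)}.
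\]
We have to bound $\E Y'e^{\mathrm i\phi_0}$.

\emph{The factor $Y'$ is nearly a polynomial of bounded degree.} Since $\phi/s$ is tame, $d_S\phi\prec sn^{-|S|/2}$. Burkholder's inequality then gives $d_j\phi-c_j\prec sn^{-1/2}\epsilon$. It follows that $d_S(\phi-\phi_0)\prec(s/n)^{|S|/2}$ for every nonempty $S$ of fixed size. By the product and chain rules for differences, $d_SY'$ satisfies the same bound. Take the Hoeffding decomposition of $Y'$ in the variables $A_{ij}$, $j\in\mathcal J$. Its part of degree at least $m$ has squared $L^2$ norm at most
\[
\sum_{|S|=m}\E|d_SY'|^2\le n^\varepsilon(s\epsilon^2)^m .
\]
For large fixed $m$ this is smaller than any given power of $n$.

Each of the remaining components depends on fewer than $m$ of these variables. Also
\[
|\E e^{\mathrm icA_{ij}}|^2=1-2p(1-p)(1-\cos c).
\]
So their products with $e^{\mathrm i\phi_0}$ have negligible $\E_{\mathcal J}$-expectation on the event
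\begin{equation}\label{eq:phase}
\sum_{j\in\mathcal J}(1-\cos c_j)\ge n^{\gamma/4}.
\end{equation}
This event does not depend on the variables being averaged. It remains to show that it fails on the support of $\chi$ with probability $O(n^{-C})$.

\emph{Proof of \eqref{eq:phase}.} Put $t=s/\sqrt{np(1-p)}\le Cn^{1/10}$. By \eqref{eq:field}, on the support of $\chi$,
\[
c_j-tu_j\prec t(\epsilon+n^{-1/3})\le Cn^{-3\gamma/4}\min(t,1).
\]
We have $|\mathcal J|\min(t^2,1)\ge cn^{\gamma/2}$. So, by Chernoff's bound for the random set $\mathcal J$, it suffices to prove
\begin{equation}\label{eq:spread}
\min(t^2,1)\prec\ip{1-\cos tu}.
\end{equation}
For $t\le Cn^{-1/4}$ this follows from $u_j\prec1$ and $\ip{u,u}=1$. The same is true with $v$ in place of $u$. This proves the lemma for $s\le n^{1/4}$. Exchanging $u$ and $v$, it also proves the analogous statement for coordinates of $u$ in $\N_1$, in the same range.

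Use that statement to expand $\E\chi|\ip{\Pi e^{\mathrm itu}}|^{2m}$, for $n^\varepsilon\le t\le n^{1/5}$. Terms in which some node occurs exactly once are negligible. So $\ip{\Pi e^{\mathrm itu}}\prec n^{-1/2}$, which gives \eqref{eq:spread} in this range. For $t<n^\varepsilon$, use $1-\cos jx\le j^2(1-\cos x)$ with $j=\lceil n^\varepsilon/t\rceil$. This gives $\ip{1-\cos tu}\ge ct^2n^{-2\varepsilon}$. So \eqref{eq:spread} holds for all $t\le n^{1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\varpi$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define
\[
f_S(x)=\int_{\R}\varpi(s/S)\frac{\sin sx}{\pi s}\,ds,\qquad\text{so that}\quad|f_S(x)-\sign x|\le\frac{C}{(1+S|x|)^2}.
\]
For $S<S'$, the Fourier transform of $f_{S'}-f_S$ is supported in $S\le|s|\le2S'$. Put $S_*=n^{0.55}$. Below, $f_S$ also denotes the vector $f_S(v-\theta)$, and every vector may be restricted to $\N_1$ or $\N_2$. By a union bound over a fine grid, the estimates in Steps 1 and 2 are uniform in $\theta$.

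\emph{Step 1: few entries lie near any threshold.} Let $1\le S\le S_*$. Bound the indicator of $[-1,1]$ by a nonnegative function whose Fourier transform is bounded and compactly supported. By Lemma~\ref{lem:fourier}, only frequencies below $n^\gamma$ matter. So on $\Omega(L)$, the probability that $k$ given nodes all satisfy $|v_i-\theta|\le1/S$ is $O((n^\gamma/S)^k)$. Since $k$ and $\gamma$ are arbitrary, the number of such nodes is $\prec n/S$. Summing over intervals gives
\begin{equation}\label{eq:band}
\sum_i(1+S|v_i-\theta|)^{-2}\prec n/S .
\end{equation}

\emph{Step 2: high frequencies.} Call a vector \emph{rough} if it has the form $f_{S'}-f_S$ with $n^\gamma\le S\le S'\le S_*$. Let $\varrho,\varrho'$ be rough. Expand the $2m$th moment, with a cutoff, of each of the three quantities below. By Fourier inversion and Lemma~\ref{lem:fourier}, terms in which some node occurs exactly once among the rough factors are negligible. In the other terms use $|W_{ij}|\le Cn^{-1/2}$ and \eqref{eq:band}. This gives
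\begin{equation}\label{eq:rough}
\ip\varrho\prec n^{-1/2},\qquad(W\varrho)_i\prec1,\qquad D_n(\varrho,\varrho')\prec n^{-\gamma}.
\end{equation}
For the last bound, for example, at most $2m$ distinct nodes remain, and their total contribution is $\prec n^{-2m}n^{2m(1-\gamma)}$.

The proof of Lemma~\ref{lem:tame} gives $(Wf_S)_i\prec S$, because each differentiation costs a factor $S$. Use this at $S=n^\gamma$ together with \eqref{eq:rough}. Since $\gamma$ is arbitrary,
\begin{equation}\label{eq:Wf}
(Wf_S)_i\prec1\qquad\text{for all }1\le S\le S_* .
\end{equation}

Now take $S=n^{2\gamma}$ and $\varrho=f_{S_*}-f_S$, and let $y$ be $\one$ or $f_{n^\gamma}$. Expand the $2m$th moment of $D_n(\varrho,y)=n^{-1/2}\sum_i\varrho_i(Wy)_i$. Here $f_{n^\gamma}$ is the sum of the tame function $f_1$ and a Fourier integral over frequencies at most $2n^\gamma$. These cannot cancel a frequency of size $n^{2\gamma}$. So terms in which some $i$ occurs exactly once are again negligible. The others sum to at most $C\,\E\chi\{n^{-1}\sum_i\varrho_i^2(Wy)_i^2\}^m$. By \eqref{eq:band} and \eqref{eq:Wf}, $D_n(\varrho,y)\prec n^{-\gamma}$. Both $f_{S_*}$ and $f_S$ differ from $f_{n^\gamma}$ by a rough vector. Hence
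\begin{equation}\label{eq:smooth}
D_n(f_{S_*},f_{S_*})-D_n(f_S,f_S)\prec n^{-\gamma},\qquad D_n(f_{S_*}-f_S,\one)\prec n^{-\gamma}.
\end{equation}
Let $\gamma$ tend to zero slowly. We obtain a sequence $S=n^{o(1)}$, with $S\ge\log n$, for which the differences in \eqref{eq:smooth} are $o_P(1)$ and $\ip{f_{S_*}-f_S}=O_P(n^{-2/5})$, uniformly in $\theta$. Fix this $S$.

\emph{Step 3: the $k$-means labels.} For standard normal $Z$, the means of $f_S(Z-\theta)$ and $\sign(Z-\theta)$ differ by $O(e^{-S^2/2})$. So Step 2, \eqref{eq:band} and Lemma~\ref{lem:lln}(b) show that the empirical distribution function of $v$ is uniformly within $O_P(n^{-0.3})$ of the standard normal one. This holds on both $\N_1$ and $\N_2$. Since $v_i\prec1$, the truncated first and second moments are accurate to $O_P(n^{-1/4})$.

Let $(u^0,v^0)$ be the leading singular vectors, scaled like $(u,v)$. By Wedin's theorem, $|u^0-\one_1/r|=O(1)$, and the singular value is $r\mu+O(1)$. Since $v^0$ is $Mu^0$ divided by this value, $v_i^0-1\prec n^{-1/2}$.

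The unique optimal pair of centers for $N(0,1)$ is $\pm c_0$. So the second coordinates of the two fitted centers tend to $\pm c_0$ (Pollard, 1982). Let $\hat\theta$ be their midpoint. The first coordinate changes squared distances to the centers by $\prec1/n$. Therefore $F_i=\sign(v_i-\hat\theta)$ whenever $|v_i-\hat\theta|>1/S_*$. The centers are the cluster means, so
\[
\hat\theta=\mathsf m(\hat\theta)+O_P(n^{-1/4}),\qquad\mathsf m(\theta)=\tfrac12\{\E(Z\mid Z>\theta)+\E(Z\mid Z<\theta)\}.
\]
Here $\mathsf m(0)=0$ and $\mathsf m'(0)=2/\pi<1$. Since $\hat\theta\to0$, we get $\hat\theta=O_P(n^{-1/4})$.

\emph{Step 4: part (a).} Put $\delta=F-f_{S_*}(v-\hat\theta)$. By \eqref{eq:band}, $\sum_i|\delta_i|=O_P(n^{0.46})$. Then \eqref{eq:Wf} and $|W_{ij}|\le Cn^{-1/2}$ show that replacing $F$ by $f_{S_*}(v-\hat\theta)$ changes $D_n$ by $o_P(1)$. By Step 2 we may next replace $S_*$ by $S$.

By Lemmas~\ref{lem:bilinear} and~\ref{lem:lln}(b), $D_n(x,y)\prec n^{1/6}$ whenever $x,y$ are local functions of $v$ alone. So the derivatives of our statistics in $\theta$ are $\prec n^{1/6}$, and we may replace $\hat\theta$ by zero. Lemma~\ref{lem:clt} now gives the convergence of $D_n$ to $D$.

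Each cluster contains a fraction $1/2+o_P(1)$ of both $\N_1$ and $\N_2$. Hence $n(\hat B_{kk'}-p)/\sqrt{p(1-p)}$ converges to $e_{kk'}$, and the corresponding quantity for $\tilde K=1$ converges to $e_0$, jointly with $D_n$. Expanding the squared errors around $p$ gives \eqref{eq:Delta}.

\emph{Step 5: parts (b) and (c).} The variable $D(F_2,F_2)$ of the first fold has variance $2b^2$ and is independent of all the other generating variables. It enters $\Delta$ linearly, with coefficient $-\frac12\sum_{k,k'}kk'e_{kk'}$, which is almost surely nonzero. So $\Delta$ is conditionally a nondegenerate normal variable. Thus $P(\Delta=0)=0$ and $P(\Delta<0)>0$, which proves (b).

By \eqref{eq:D}, $e_{kk'}=e_{kk'}^0+\lambda_{kk'}U$, where $|\lambda_{kk'}|\ge2$ and $e_{kk'}^0$ is computed from $D^0$. Use the inequalities
\[
\frac{b^2}4e^2-2ez\ge\frac{b^2}8e^2-\frac{8z^2}{b^2},\qquad e_{kk'}^2\ge2U^2-(e_{kk'}^0)^2 .
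\]
The testing variables have variance $O(b^2)$. So $\Delta\ge b^2\sum_{\text{folds}}U^2-\Xi$, where $\Xi$ is a sum of $O(V)$ squares of centered normal variables with bounded variances. Since $1-r\le1/V$, we have $\operatorname{Var}U\ge cV^3$. By Anderson's inequality and the chi-squared lower tail, the first term exceeds $c'V^2$ with probability at least $1-e^{-cV}$. A union bound gives $P(\Xi>c'V^2)\le CVe^{-cV}$. This proves (c).
\end{proof}

\section*{References}
\small

Backhausz, \'A. and Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. \emph{Ann. Probab.} 47.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

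Bloemendal, A., Erd\H os, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19.

Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} 350.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Proc. COLT}.

Chakrabarty, S., Sengupta, S. and Chen, Y. (2025). Network cross-validation and model selection via subsampling. arXiv:2504.06903.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. \emph{J. Amer. Statist. Assoc.} 113. Numbering refers to arXiv:1411.1715.

Erd\H os, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erd\H os--R\'enyi graphs I: local semicircle law. \emph{Ann. Probab.} 41.

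Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.

Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. \emph{J. Amer. Statist. Assoc.} 118.

Khorunzhy, A., Khoruzhenko, B. and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37.

Knowles, A. and Yin, J. (2013). Eigenvector distribution of Wigner matrices. \emph{Probab. Theory Related Fields} 155.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169. arXiv:1410.3516.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

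Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107.

Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Pollard, D. (1982). Quantization and the method of $k$-means. \emph{IEEE Trans. Inform. Theory} 28.

Shao, J. (1993). Linear model selection by cross-validation. \emph{J. Amer. Statist. Assoc.} 88.

Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} 45.

Wang, Z. and Wang, J. (2026). Fission cross-validation for binary networks. arXiv:2612.01092.

Yang, B., Chen, Y. and Yang, Y. (2025). Penalized network cross-validation for nested models by edge-sampling. arXiv:2506.14244.

Yang, C., Priebe, C. E., Park, Y. and Marchette, D. J. (2021). Simultaneous dimensionality and complexity model selection for spectral graph clustering. \emph{J. Comput. Graph. Statist.} 30.

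Zhang, P. (1993). Model selection via multifold cross validation. \emph{Ann. Statist.} 21.

\end{document}
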